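# Minimax Estimation for Locally Stationary Factor Models near a Change in the Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When factor loadings vary smoothly in time, the number of factors can change only if singular values of the loading matrix reach zero. We determine how well the loading space can be estimated near such times. The answer depends on how many factors fade together. Consider $n$ observations of dimension $p$, with $\beta$-Hölder loadings and equally smooth factor dynamics. If one factor may be weak, the minimax rate for the part of the loadings missed by the estimated space is $n^{-\beta/(2\beta+1)}\vee(np)^{-\beta/(4\beta+1)}$. If two or more may be weak, a further term $(np^2)^{-(\beta+1)/(4\beta+6)}$ appears, and it dominates for fixed $p$. For three or more we find the rate at every smoothness of the factor dynamics. In fixed dimension, Lipschitz dynamics limit it to $n^{-3/14}$, however smooth the loadings are. All these distinctions vanish once $p\ge n^{1/3}$. We also give an adaptive estimator that is uniformly accurate over the whole observation period without any eigengap condition.

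## 1 Introduction

Long panels in economics, finance and climatology seldom keep the same set of common driving forces. Some of them gradually lose their influence and others emerge. A model for this behaviour is

$$x_i=A(t_i)z_i+e_i,\qquad t_i=i/n,\quad 1\le i\le n.\tag{1.1}$$

Here $x_i\in\mathbb R^p$ is observed, $z_i\in\mathbb R^d$ is a latent locally stationary process and $e_i$ is noise. The $p\times d$ matrix $A(t)$ is smooth in $t$, but it need not have full rank. Its rank is the number of factors at time $t$.

Two lines of work estimate the column space of $A(t)$. The first applies principal components to local covariance matrices; see Motta, Hafner and von Sachs (2011) and Su and Wang (2017). Bienstock et al. (2022) give minimax bounds for a covariance matrix with bounded drift, assuming a floor on the signal eigenvalues. The second line uses autocovariances, following Lam, Yao and Bathia (2011). Wu and Zhou (2020) extended it to (1.1) and allowed the rank to change. Under white noise, their Theorem 6.2 and Section 8 bound the error of the estimated space by $O(\nu_n/\eta_n)$, where $\nu_n$ is a sieve estimation rate. The bound holds at times when the smallest nonzero squared singular value of $A(t)$ is at least $\eta_np$. Thus it discards a neighbourhood of each change of rank and needs $\eta_n\gg\nu_n$. Reiß and Winkelmann (2023) and Steck (2026) do allow a vanishing eigengap, but they test the rank of a spot covariance matrix rather than estimate its range.

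We ask what happens inside the discarded neighbourhoods, and in particular how small $\eta_n$ can be. We measure the error of a rank $d$ orthogonal projector $P$ by

$$\ell_t(P)=p^{-1/2}\|(I-P)A(t)\|.\tag{1.2}$$

This is the size of the part of the loadings that $P$ misses. Like the reconstruction error of static principal components (Reiß and Wahl, 2020), it remains meaningful without an eigengap. Our contributions are the following.

**(a)** We identify the minimax rate as a function of the number $q$ of factors that may be weak at time $t$. Let the loadings have smoothness $\beta$ and the factor autocovariance smoothness $\alpha$. For fixed $p$ the rates are:

| Weak factors | Factor smoothness | Minimax rate |
|---|---|---|
| $q=1$ | $\alpha\ge\beta$ | $n^{-\beta/(4\beta+1)}$ |
| $q=2$ | $\alpha\ge\beta-1$ | $n^{-(\beta+1)/(4\beta+6)}$ |
| $q\ge3$ | $\alpha>0$ | $n^{-\gamma/(4\gamma+2)}$, where $\gamma=(\alpha+2)\wedge(\beta+1)$ |

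Section 5 gives the rates for all $p$, with matching bounds and no logarithmic factors. Their squares are the critical orders of $\eta_n$.

**(b)** We explain why $q$ matters. Second moments determine one loading vector up to its sign, and a sign cannot change gradually. They determine two loading vectors only up to a rotation. Near a loss of rank this rotation can turn quickly and conceal a change of the loading space. With three vectors the concealment can also be carried by the factor dynamics.

**(c)** We construct an estimator from two eigendecompositions, one on a long window and one on a short window. For $p\ge n$ it attains the classical rate $n^{-\beta/(2\beta+1)}$ through arbitrary changes of rank, for every $\alpha>0$. A data-driven version is uniform in $t$ and adapts to $\alpha$ and $\beta$.

To our knowledge these minimax results and the dependence on $q$ are new. Several ingredients are borrowed. Breitung and Eickmeier (2011) observed that changing loadings look like additional static factors, and Barigozzi and Cho (2020) and Liao et al. (2026) study the extraction of too many components. The one-factor lower bound localizes the standard argument for spiked covariance matrices (Cai, Ma and Wu, 2015). The two-factor example is inspired by the nonuniqueness of spectral factorization through Blaschke factors (Lippi and Reichlin, 1994). The window selection, and the argument that it must cost a logarithm, follow Lepski (1990).

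Section 2 fixes notation. Section 3 defines the estimators and Section 4 lists the assumptions. Section 5 contains the minimax results, and Section 6 treats the choice of windows. All proofs are in Section 7.

## 2 Notation

We write $|v|$ for the Euclidean norm and $\iota_j$ for the $j$th coordinate vector. For a matrix $G$, we write $\|G\|$ and $\|G\|_F$ for the operator and Frobenius norms and $\sigma_j(G)$ for the $j$th largest singular value. We put $\operatorname{sym}G=(G+G^\top)/2$. Leading eigenvectors are those with the algebraically largest eigenvalues. For a polynomial $f(u)$ with vector or matrix coefficients, $\|f\|$ is the Euclidean norm of its list of coefficients.

For $\nu>0$ let $k=\lceil\nu\rceil-1$. The class $\mathcal H^\nu(M)$ consists of the matrix functions on $[0,1]$ whose derivatives of orders $0,\dots,k$ have norm at most $M$ and which satisfy $\|G^{(k)}(s)-G^{(k)}(t)\|\le M|s-t|^{\nu-k}$.

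Throughout, $d,m\ge1$ are fixed integers, $M\ge10$, $1\le\beta\le m$, $0<\alpha\le m$ and $p\ge d+2$. Unless stated otherwise, positive constants $c,C$ depend only on $(d,m,M)$. Statements hold for all $p$ once $n\ge n_0(d,m,M,\alpha,\beta)$. We set

$$B(t)=p^{-1/2}A(t),\qquad y_i=p^{-1/2}x_i,\qquad \gamma=(\alpha+2)\wedge(\beta+1).$$

Note that $2\le\gamma\le2\beta$. With $\rho(g)=(np^2)^{-g/(4g+2)}$, define

$$r_1=n^{-\frac{\beta}{2\beta+1}}\vee(np)^{-\frac{\beta}{4\beta+1}},\qquad r_2=r_1\vee\rho(\beta+1),\qquad r_3=r_2\vee\rho(\alpha+2)=r_1\vee\rho(\gamma).$$

## 3 Model Estimation

Let $I_1$ and $I_2$ be the sets of indices $i\le n-1$ congruent to $1$ and to $3$ modulo $4$, respectively. The pairs $(i,i+1)$ with $i\in I_1\cup I_2$ are disjoint. Fix $t\in[0,1]$. For an integer $N\in[\sqrt n,n/8]$, let $J_k(N)$ consist of the $N$ elements of $I_k$ nearest to $nt$. On such a window put

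$$h=N/n,\qquad u_i=(t_i-t)/h,\qquad \|f\|_N^2=N^{-1}\sum_i|f(u_i)|^2.$$

The $u_i$ lie in $[-5,5]$ and have spacing $4/N$. Hence, for $\phi(u)=(1,u,\dots,u^{3m})^\top$, the matrix $\Omega=N^{-1}\sum_i\phi(u_i)\phi(u_i)^\top$ has eigenvalues in $[c,C]$. Consequently

$$c\|f\|\le\|f\|_N\le\max_i|f(u_i)|\le C\|f\|\quad\text{if }\deg f\le3m,\tag{3.1}$$

whatever the dimension of the coefficients. The local polynomial weights $\omega_i=N^{-1}\phi(0)^\top\Omega^{-1}\phi(u_i)$ satisfy $|\omega_i|\le C/N$, and $\sum_i\omega_if(u_i)=f(0)$ for such $f$. Define

$$W_{1,N}=\frac1N\sum_{i\in J_1(N)}\operatorname{sym}(y_{i+1}y_i^\top),\qquad W_{2,N}=\sum_{i\in J_2(N)}\omega_i\operatorname{sym}(y_{i+1}y_i^\top).$$

**The two-window estimator.**

1. Let $\hat V_{N_1}$ be the span of the $p\wedge dm$ leading eigenvectors of $W_{1,N_1}$.
2. Compress $W_{2,N_2}$ to $\hat V_{N_1}$. Let $\hat P(t)$ be the projector onto the $d$ leading eigenvectors of the compression.

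Step 1 aims at the span of all Taylor coefficients of $B$ at $t$. For that target, flat weights already have bias of order $h^\beta$. Step 2 works in bounded dimension, where the noise is small enough to permit a short window.

**A refit for one weak factor.** Put $N=N_1$ and $V=\hat V_N$. For $V$-valued polynomials $b$ of degree at most $2m$, let

$$Q(b)=N^{-1}\sum_{i\in J_2(N)}\{b(u_i)^\top y_{i+1}\}\{b(u_i)^\top y_i\}.$$

Let $\mathcal G$ be the set of $p\times d$ polynomials $G(s)=\sum_{j<m}G_j(s-t)^j$ with columns in $V$, with $\|G_j\|\le M'$ and, if $d>1$, with $\sigma_{d-1}(G_0)\ge M^{-2}$. Here $M'$ is a sufficiently large constant. Write $\|G^\top b\|_N^2=N^{-1}\sum_i|G(t_i)^\top b(u_i)|^2$ and choose

$$\hat G\in\operatorname*{argmin}_{G\in\mathcal G}\ \sup_{\|b\|=1}\Big|\{Q(b)\vee0\}^{1/2}-\|G^\top b\|_N\Big|.\tag{3.2}$$

Let $\check P(t)$ be a rank $d$ projector whose range contains the columns of $\hat G(t)$. The minimization is over a compact set whose dimension is bounded in $n$ and $p$.

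## 4 Technical Assumptions

**(A)** $B\in\mathcal H^\beta(M)$.

**(Z1)** The stacked vector $(z_1^\top,\dots,z_n^\top)^\top$ equals $\Phi\xi$, where $\Phi$ is deterministic and $\|\Phi\|\le M$. The finite or infinite sequence $\xi$ has independent centered entries of variance one and sub-Gaussian norm at most $M$.

**(Z2)** There is a symmetric $S\in\mathcal H^\alpha(M)$ with $S(t)\succeq M^{-1}I$ and $\|\operatorname{sym}\mathbb E z_{i+1}z_i^\top-S(t_i)\|\le M/n$.

**(E)** The $e_i$ are centered, mutually independent and independent of the factors. For every unit vector $v$, the variable $v^\top e_i$ has sub-Gaussian norm at most $M$.

Condition (A) imposes no lower bound on any singular value. Condition (Z1) covers time-varying moving averages with uniformly summable coefficients. In (Z2), definiteness says that no linear combination of the factors is uncorrelated at lag one. Unlike nonsingularity, this property survives when some factors disappear. The usual Lipschitz form of local stationarity corresponds to $\alpha=1$. Under (E) the noise covariance is unknown and may change arbitrarily with $i$. Our conditions on tails, independence and definiteness are stronger than those of Wu and Zhou (2020).

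Let $\mathcal M$ be the class of models satisfying these four conditions. For $1\le q<d$, let $\mathcal M_q(t)$ be the subclass with $\sigma_{d-q}(B(t))\ge1/M$, and put $\mathcal M_d(t)=\mathcal M$. Thus at most $q$ factors are weak at time $t$. The minimax risk is

$$R_q=\inf_{P}\ \sup_{\mathcal M_q(t)}\mathbb E\,\ell_t(P),$$

where the infimum is over all data-dependent orthogonal projectors of rank $d$.

## 5 Asymptotic Results

The results of this section hold for every $t\in[0,1]$. We begin with the upper bounds.

**Theorem 5.1.** *Take $N_1=\lceil nr_3^{1/\beta}\rceil$ and $N_2=\lceil\sqrt n\vee p^{-2}r_3^{-4}\rceil$. Then $\sup_{\mathcal M}\mathbb E\,\ell_t(\hat P(t))\le Cr_3$.*

**Theorem 5.2.** *Let $\alpha\ge\beta$ and take $N_1=\lceil nr_1^{1/\beta}\rceil$. Then $\sup_{\mathcal M_1(t)}\mathbb E\,\ell_t(\check P(t))\le Cr_1$.*

The next theorem shows that each term in these rates is needed.

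**Theorem 5.3.** *For $1\le q\le d$ we have $R_q\ge c\,r_{q\wedge3}$. This holds even if the factors are Gaussian and the noise is known to be $N(0,I_p)$.*

**Corollary 5.1.** *Put $r=r_{q\wedge3}$. Then $R_q\asymp r$ in each of the following cases:*

- *$q=1$ and $\alpha\ge\beta$;*
- *$q=2$ and $\alpha\ge\beta-1$;*
- *$q\ge3$;*
- *$p\ge n^{1/3}$, in which case $r=r_1$ for all $q$ and $\alpha$.*

*In these cases, restrict $\mathcal M_q(t)$ further by $\sigma_d(A(t))^2\ge\eta p$, and let $P_t$ be the projector onto the column space of $A(t)$. Then*

$$\inf_P\sup\mathbb E\|P-P_t\|\le Cr/\sqrt\eta,\qquad\text{and}\qquad \inf_P\sup\mathbb E\|P-P_t\|\ge c\quad\text{if }\eta\le cr^2.$$

Thus $r^2$ is the critical order of $\eta_n$. For comparison, take $\alpha=\beta$. Even if $\nu_n$ were the optimal nonparametric rate, a bound of the form $\nu_n/\eta_n$ would need $\eta_n\gg n^{-\beta/(2\beta+1)}$. For fixed $p$, the true threshold is $n^{-2\beta/(4\beta+1)}$ with one weak factor and $n^{-(\beta+1)/(2\beta+3)}$ with several. These two thresholds differ by a power of $n$ whenever $\beta>1$. For $p\ge n$ the threshold is $n^{-2\beta/(2\beta+1)}$.

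**Remark 5.1.** Outside the four listed cases we prove only $cr_q\le R_q\le Cr_3$. This concerns one or two weak factors with rough dynamics and $p<n^{1/3}$. We also do not claim that $r/\sqrt\eta$ is optimal when $\eta$ is far above the threshold.

## 6 Selection of Tuning Parameters

Let $\mathcal N$ be the set of powers of two in $[\sqrt n,n/8]$. The first window need not be selected at all. We use the sum

$$V=\sum_{N\in\mathcal N}\hat V_N,$$

whose dimension is at most $C\log n$. Let $P_N$ project onto the $d$ leading eigenvectors of $W_{2,N}$ compressed to $V$, and put

$$\tau_N=n^{-1}+p^{-1}\sqrt{(\log n)/N}.$$

Call $N\in\mathcal N$ *admissible* if $v^\top W_{2,N'}v\le\lambda\tau_{N'}$ for every $N'\le N$ in $\mathcal N$ and every unit $v\in V$ with $P_Nv=0$. Let $\hat N$ be the largest admissible value, or $\min\mathcal N$ if there is none. Set $\tilde P(t)=P_{\hat N}$ for $t\in\{t_1,\dots,t_n\}$. At other times use the nearest grid point. Define

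$$\tilde r=r_1\vee\{(\log n)/(np^2)\}^{\gamma/(4\gamma+2)}.$$

**Theorem 6.1.** *(i) For each $\lambda\ge\lambda_0(d,m,M)$ there is $C_\lambda$ such that, for every model in $\mathcal M$,*

$$\mathbb P\Big(\sup_{t\in[0,1]}\ell_t(\tilde P(t))>C_\lambda\tilde r\Big)\le C/n.$$

*(ii) Let $d\ge3$ and let $p$ be fixed. Take two pairs $(\alpha,\beta)$ and $(\alpha',\beta')$ with $\gamma<\gamma'$, and let $\tilde r$ and $\tilde r'$ be their rates. If an estimator at time $t$ has maximal risk $O(\tilde r')$ over the second class, then its maximal risk over the first is at least a constant multiple of $\tilde r$.*

No time is excluded in (i). The logarithm enters only the last term of the rate, and (ii) shows that in fixed dimension an adaptive estimator cannot avoid it.

## 7 Proofs

### 7.1 Auxiliary lemmas

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For $\xi$ as in (Z1), a Hilbert–Schmidt matrix $H$ and $L\ge1$, it gives

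$$|\xi^\top H\xi-\mathbb E\xi^\top H\xi|\le C(\|H\|_F\sqrt L+\|H\|L)$$

with probability at least $1-2e^{-L}$. The infinite case follows by truncation. We also use the Hoeffding and Bernstein inequalities and the standard net bound (Vershynin, 2018). The net bound says that the norm of a matrix between spaces of dimension at most $k$ is at most twice the maximum of its bilinear form over two nets of size at most $9^k$.

Let $\bar B(u)=\sum_{j<\beta}B^{(j)}(t)(hu)^j/j!$, and define $\bar S$ in the same way with $j<\alpha$.

**Lemma 7.1.** *Let $J=J_k(N)$, let $|w_i|\le C/N$ be deterministic, and let $1\le L\le N$. Let $V$ be a subspace of dimension at most $D$. It may depend on the factors and on the $e_j$ with $j\notin J\cup(J+1)$. Put*

$$\delta=\sqrt{(D+L)/N},\qquad\theta=h^\beta+n^{-1}+\delta/\sqrt p.$$

*With probability at least $1-Ce^{-L}$, the following holds for all $V$-valued polynomials $b$ with $\deg b\le2m$ and $\|b\|\le1$, where $a=\bar B^\top b$:*

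$$\Big|\sum_{i\in J}w_i\big[\{b(u_i)^\top y_{i+1}\}\{b(u_i)^\top y_i\}-a(u_i)^\top S(t_i)a(u_i)\big]\Big|\le C\Big(\sqrt{\tfrac LN}\,\|a\|^2+\theta\|a\|+\theta^2+\frac\delta p\Big).$$

*Proof.* Let $\Pi$ project onto $V$. For $j=0,1$ write

$$g_{ij}=\Pi\{y_{i+j}-\bar B(u_i)z_{i+j}\}=f_{ij}+p^{-1/2}\Pi e_{i+j}.$$

Taylor's theorem gives $|f_{ij}|\le C\theta|z_{i+j}|$, and

$$b(u_i)^\top y_{i+j}=a(u_i)^\top z_{i+j}+b(u_i)^\top g_{ij}.$$

Expand $a$ and $b$ in monomials. It then suffices to prove the following for each weight sequence $w_i'=w_iu_i^l$ with $l\le6m$:

$$\Big\|\sum w_i'\{\operatorname{sym}(z_{i+1}z_i^\top)-S(t_i)\}\Big\|\le C\sqrt{L/N},\tag{7.1}$$

$$\Big\|\sum w_i'g_{ij}z_{i+1-j}^\top\Big\|\le C\theta,\qquad\Big\|\sum w_i'g_{i1}g_{i0}^\top\Big\|\le C(\theta^2+\delta/p).\tag{7.2}$$

Each entry of $\sum w_i'z_{i+1}z_i^\top$ is a quadratic form in $\xi$ with $\|H\|\le C/N$ and $\|H\|_F\le C/\sqrt N$. So Hanson–Wright and (Z2) give (7.1). The same inequality gives $N^{-1}\sum(|z_i|^2+|z_{i+1}|^2)\le C$. On that event, Cauchy–Schwarz bounds the terms of (7.2) that contain no noise vector.

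Now condition on the factors and on the noise outside $J\cup(J+1)$. This fixes $V$ and the $f_{ij}$. Suppose that fixed vectors $\zeta_i$ lie in a space of dimension at most $D\vee d$ and satisfy $N^{-1}\sum|\zeta_i|^2\le s^2$. Hoeffding's inequality and the net bound give

$$\Big\|\sum w_i'p^{-1/2}\Pi e_{i+j}\zeta_i^\top\Big\|\le Cs\delta/\sqrt p\le Cs\theta.$$

This covers the terms with one noise vector, with $s=C$ or $s=C\theta$.

Finally, for unit $v,v'\in V$, the products $(v^\top e_{i+1})(v'^\top e_i)$, $i\in J$, are independent, centered and sub-exponential. Bernstein's inequality and the net bound show that the remaining term is at most $C(\delta+\delta^2)/p\le C(\delta/p+\theta^2)$. Each of these boundedly many estimates fails with probability at most $Ce^{-L}$. ∎

The next observation takes the place of an eigengap.

**Lemma 7.2.** *Let $W$ be a symmetric operator on $V$, and let $G$ be a linear map on $V$ of rank at most $k$. Suppose that $c|Gv|^2-\tau\le v^\top Wv\le C|Gv|^2+\tau$ for all unit $v\in V$. Then $c|Gv|^2\le2\tau$ for every unit $v\in V$ orthogonal to the $k$ leading eigenvectors of $W$.*

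*Proof.* The kernel of $G$ has codimension at most $k$. By the Courant–Fischer theorem, the $(k+1)$th eigenvalue of $W$ is therefore at most $\tau$. So $v^\top Wv\le\tau$ for the stated $v$, and the lower inequality finishes the proof. ∎

**Lemma 7.3.** *Let $r\ge r_1$, $nr^{1/\beta}\le N\le2nr^{1/\beta}$ and $1\le L\le cN$. Let $\Pi$ project onto $\hat V_N$. With probability at least $1-Ce^{-L}$,*

$$\|(I-\Pi)B(t)\|^2\le C\big(r^2+p^{-1}\sqrt{L/N}\big)\le C\sqrt L\,r^2.$$

*Proof.* The inequality $r\ge r_1$ gives

$$h^\beta\le Cr,\qquad N\ge r^{-2},\qquad pN\ge r^{-4}.\tag{7.3}$$

We may assume $p>dm$, since otherwise $\Pi=I$. Apply Lemma 7.1 with $V=\mathbb R^p$, $w_i=1/N$ and constant $b=v$. By (7.3),

$$\theta^2+\delta/p\le C\tau,\qquad\text{where }\tau=r^2+p^{-1}\sqrt{L/N}.$$

By (3.1) and (Z2), the main term $N^{-1}\sum a(u_i)^\top S(t_i)a(u_i)$ is of exact order $\|a\|^2$. We absorb $\sqrt{L/N}\|a\|^2$ into it and apply Young's inequality to $\theta\|a\|$. This gives

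$$c\|\bar B^\top v\|^2-C\tau\le v^\top W_{1,N}v\le C\|\bar B^\top v\|^2+C\tau.$$

The map from $v$ to the polynomial $\bar B^\top v$ has rank at most $dm$, and $|B(t)^\top v|\le\|\bar B^\top v\|$. Now apply Lemma 7.2. ∎

**Lemma 7.4.** *Let $V,L,\delta$ be as in Lemma 7.1 with $J=J_2(N)$, and suppose $\delta+h^\alpha\le c$. With probability at least $1-Ce^{-L}$, all unit $v\in V$ satisfy*

$$c|B(t)^\top v|^2-C\tau\le v^\top W_{2,N}v\le C|B(t)^\top v|^2+C\tau,\tag{7.4}$$

*where $\tau=h^\gamma+n^{-1}+(h^2+p^{-1})\delta$.*

*Proof.* Let $a=\bar B^\top v$ and $a_0=|B(t)^\top v|$, so that $\|a\|\le a_0+Ch$. The weights $\omega_i$ reproduce the polynomial $a^\top\bar Sa$ at zero, and $\|S(t_i)-\bar S(u_i)\|\le Ch^\alpha$. Lemma 7.1 therefore gives

$$|v^\top W_{2,N}v-a(0)^\top S(t)a(0)|\le C\{(h^\alpha+\delta)(a_0^2+h^2)+\theta(a_0+h)+\theta^2+\delta/p\}.$$

The main term is of exact order $a_0^2$. It absorbs the terms containing $a_0$, at the cost of another multiple of $\theta^2$. The remaining terms are $O(\tau)$, because $\gamma\le\min(\alpha+2,\beta+1,2\beta)$ and $h\delta/\sqrt p\le(h^2+p^{-1})\delta$. ∎

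### 7.2 Proofs of Theorem 5.1 and Theorem 6.1(i)

*Proof of Theorem 5.1.* Put $r=r_3$. The inequalities $r\ge\rho(\gamma)$ and $r\ge r_1$ give

$$(np^2r^4)^{-1}\le r^{2/\gamma}\wedge(r^{1/\beta}/p).\tag{7.5}$$

Hence $h=N_2/n$ satisfies $h^\gamma\le Cr^2$ and $h^2\le C(n^{-1}+p^{-1})$. Here we used $r^2\ge1/n$. Also $p^{-1}N_2^{-1/2}\le r^2$.

For $1\le L\le c\sqrt n$, Lemma 7.4 thus applies to $V=\hat V_{N_1}$ with $\tau\le C\sqrt L\,r^2$. Let $\Pi$ project onto $V$. Lemma 7.2 bounds $\|(\Pi-\hat P(t))B(t)\|$, and Lemma 7.3 bounds $\|(I-\Pi)B(t)\|$. Together they give

$$\mathbb P\{\ell_t(\hat P(t))>CL^{1/4}r\}\le Ce^{-L}.$$

The loss never exceeds $M$, so integrating over $L$ proves the theorem. ∎

*Proof of Theorem 6.1(i).* We take $L=3\log n$ and a union bound over the grid times and the windows used below. The total failure probability is at most $C/n$. Fix a grid time $t$, and let $\Pi$ project onto $V$.

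Apply Lemma 7.3 with $r=\tilde r$ and a suitable $N\in\mathcal N$. Since

$$N\ge n\tilde r^{1/\beta}\ge n\tilde r^{2/\gamma}\ge p^{-2}\tilde r^{-4}\log n,$$

we get $\|(I-\Pi)B(t)\|\le C\tilde r$.

Let $N_*$ be the least element of $\mathcal N$ that is at least $p^{-2}\tilde r^{-4}\log n$, and put $h_*=N_*/n$. Then $\tau_{N_*}\le2\tilde r^2$. If $N_*=\min\mathcal N$, then $h_*^2\le4/n$. Otherwise $\tau_{N_*}\ge\tilde r^2/2$ and, as in (7.5),

$$h_*\le2\tilde r^{2/\gamma},\qquad h_*\le2\tilde r^{1/\beta}(\log n)/p\le1/p.$$

In both cases (7.4) holds with $\tau$ replaced by $\tau_N$, for every $N\le N_*$ in $\mathcal N$.

By Lemma 7.2, each unit $v\in V$ with $P_{N_*}v=0$ satisfies $|B(t)^\top v|^2\le C\tau_{N_*}$. The upper inequality in (7.4) then shows that $N_*$ is admissible when $\lambda\ge\lambda_0$. Hence $\hat N$ is admissible and $\hat N\ge N_*$.

Each unit $v\in V$ with $P_{\hat N}v=0$ therefore satisfies $v^\top W_{2,N_*}v\le\lambda\tau_{N_*}$. The lower inequality in (7.4) gives $|B(t)^\top v|\le C_\lambda\tilde r$. This proves the bound at grid times. Passing to other times adds at most $M/n$. ∎

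### 7.3 Proof of Theorem 5.2

The improvement for one weak factor rests on a deterministic stability property.

**Lemma 7.5.** *Let $G,G'\in\mathcal G$, $h^{m+1}\le\varepsilon$ and $h+\varepsilon\le c$. Suppose that*

$$\big|\|G^\top b\|_N-\|G'^\top b\|_N\big|\le\varepsilon\|b\|$$

*for all $V$-valued $b$ of degree at most $2m$. Then each column of $G(t)$ is within $C\varepsilon$ of the column space of $G'(t)$.*

*Proof.* Primes refer to $G'$ and do not denote derivatives. Choose orthonormal coordinates in $V$ whose first $d-1$ vectors are the leading left singular vectors of $G(t)$. Split $G$ into its first $d-1$ rows $U$ and its remaining rows $Y$, and split $G'$ in the same way. If $d=1$, the terms involving $U$ are absent and $\nu=1$ below.

Testing with constant $b$ shows that $\sigma_{d-1}(U'(t))\ge M^{-2}-C(h+\varepsilon)$. So $U$ and $U'$ have smallest singular value at least $c$ on an interval of fixed length around $t$. On this interval let $\nu$ be the normalized vector of signed maximal minors of $U$, so that $U\nu=0$. Put

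$$H=YU^\top(UU^\top)^{-1},\qquad f=Y\nu.$$

Then

$$G=\binom{I}{H}U+\binom{0}{f}\nu^\top.\tag{7.6}$$

The same holds with primes. The functions $H,f,H',f'$ have bounded derivatives up to order $m+1$. Replace them by their Taylor polynomials of degree $m$ at $t$, written in the variable $u$. This changes them by $O(\varepsilon)$ on the window and preserves their values at $t$. Put $\Delta=H'-H$.

Take $b=(a-H^\top g,\ g)$, where $a$ and $g$ have degree at most $m$ and norm at most one. By (7.6) and $U\nu=U'\nu'=0$, the hypothesis becomes

$$\Big|\big(\|U^\top a\|_N^2+\|f^\top g\|_N^2\big)^{1/2}-\big(\|U'^\top(a+\Delta^\top g)\|_N^2+\|f'^\top g\|_N^2\big)^{1/2}\Big|\le C\varepsilon.\tag{7.7}$$

Both square roots are bounded, so their squares also differ by $O(\varepsilon)$. Subtracting the resulting relations for $a$ and $-a$ gives

$$|\langle U'^\top a,\ U'^\top\Delta^\top g\rangle_N|\le C\varepsilon.$$

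Take $g$ constant and, when $\Delta^\top g\ne0$, take $a=\Delta^\top g/\|\Delta^\top g\|$. By (3.1), $\|\Delta\|\le C\varepsilon$.

Now set $a=0$ in (7.7). We obtain $|\|f^\top g\|_N-\|f'^\top g\|_N|\le C\varepsilon$. Define

$$f_\pm=f\pm f',\qquad Z=ff^\top-f'f'^\top=\operatorname{sym}(f_+f_-^\top).$$

Then

$$\Big|N^{-1}\sum_ig(u_i)^\top Z(u_i)g(u_i)\Big|\le C\varepsilon(\|f_+\|+\|f_-\|).$$

By polarization, the same bound holds for each entry of $N^{-1}\sum_iu_i^lZ(u_i)$ with $l\le2m$. Since $\deg Z\le2m$, the lower eigenvalue bound for $\Omega$ gives

$$\|Z\|\le C\varepsilon(\|f_+\|+\|f_-\|).$$

On the other hand, $\operatorname{sym}(f_+f_-^\top)$ is a nonzero polynomial whenever $f_+$ and $f_-$ are. The degrees and dimensions are bounded, so compactness gives $\|Z\|\ge c\|f_+\|\|f_-\|$. Hence $\|f_+\|\wedge\|f_-\|\le C\varepsilon$.

At time $t$ we thus have $H=H'+O(\varepsilon)$ and $f=\pm f'+O(\varepsilon)$. The column space of $G'(t)$ contains the columns of $\binom I{H'}$ and $\binom0{f'}$. The claim follows from (7.6). ∎

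*Proof of Theorem 5.2.* Put $r=r_1$ and $\varepsilon=\sqrt L\,r$, where $1\le L\le cr^{-2}$. Since $\alpha\ge\beta$, the function $F=BS^{1/2}$ belongs to $\mathcal H^\beta(M')$. If $d>1$, it also satisfies $\sigma_{d-1}(F(t))\ge M^{-3/2}$. Let $\Pi$ project onto $V$, and let $G^\circ$ be the Taylor polynomial of $\Pi F$ at $t$ of degree $\lceil\beta\rceil-1$.

The following statements hold together with probability at least $1-Ce^{-L}$. By Lemma 7.3, $\|(I-\Pi)F(t)\|\le C\varepsilon$, so $G^\circ\in\mathcal G$. For $\|b\|=1$ and $a=\bar B^\top b$, put

$$\mu^2=N^{-1}\sum_ia(u_i)^\top S(t_i)a(u_i).$$

Then $\mu\asymp\|a\|\le C$. Lemma 7.1 and (7.3) give $|Q(b)-\mu^2|\le C(\varepsilon\mu+\varepsilon^2)$. Treating $\mu\ge\varepsilon$ and $\mu<\varepsilon$ separately, we obtain

$$|\{Q(b)\vee0\}^{1/2}-\mu|\le C\varepsilon.$$

Taylor's theorem gives $|\mu-\|G^{\circ\top}b\|_N|\le Ch^\beta\le C\varepsilon$.

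The criterion in (3.2) is therefore at most $C\varepsilon$ at $G^\circ$, and hence also at $\hat G$. Lemma 7.5 gives $\|(I-\check P(t))F(t)\|\le C\varepsilon$, so $\ell_t(\check P(t))\le C\sqrt L\,r$. Integrate over $L$ as before. ∎

### 7.4 Proof of Theorem 5.3

Take $e_i\sim N(0,I_p)$ and

$$z_i=S(t_i)^{1/2}\xi_i+S(t_{i-1})^{1/2}\xi_{i-1},$$

with independent $\xi_i\sim N(0,I_d)$. Then $\mathbb Ez_{i+1}z_i^\top=S(t_i)$. Condition (Z1) holds whenever $\|S\|\le2$.

Let $\ell^{(0)}$ and $\ell^{(1)}$ be the losses for two loading functions $B_0$ and $B_1$. Every rank $d$ projector satisfies

$$\ell^{(0)}_t(P)+\ell^{(1)}_t(P)\ge\sigma_{d+1}\big([B_0(t),B_1(t)]\big).\tag{7.8}$$

So it suffices to find models that cannot be reliably distinguished and for which the right side is large.

**Step 1: one weak factor.** Let $\psi:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. Put $h=r_1^{1/\beta}$ and $\varepsilon=c_0r_1$ for a small constant $c_0$. Take $S=I$ and

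$$B_v(s)=\big(\iota_1,\dots,\iota_{d-1},\ \varepsilon\psi((s-t)/h)\,v\big),$$

where $v$ is a unit vector orthogonal to $\iota_1,\dots,\iota_{d-1}$. These models lie in $\mathcal M_1(t)$.

Since $p-d+1\ge3$, there is a set $\mathcal V$ of such vectors with $|\mathcal V|\ge3\vee e^{cp}$ and $|v^\top v'|\le1/2$ for $v\ne v'$. One may use coordinate vectors for bounded $p$ and random sign vectors otherwise. For any two of these models the right side of (7.8) is at least $\varepsilon/\sqrt2$.

Compare $B_v$ with the model in which $v$ is replaced by zero. Only the law of the series $v^\top x_i$ changes. Its covariance increases from $I_n$ by a positive semidefinite matrix of rank at most $3nh$ and norm at most $4p\varepsilon^2$. Since $x-\log(1+x)\le x\wedge x^2$ for $x\ge0$, the Kullback–Leibler divergence is at most

$$Cnh\,(p\varepsilon^2\wedge p^2\varepsilon^4)\le Cc_0^2\,p\,\big(nr_1^{2+1/\beta}\wedge npr_1^{4+1/\beta}\big)=Cc_0^2\,p.$$

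For small $c_0$ this is at most $0.1\log|\mathcal V|$. By Fano's inequality, every rule for identifying $v$ has average error probability at least $0.9-\log2/\log3>1/4$. Hence $R_q\ge R_1\ge cr_1$.

**Step 2: a two-point criterion.** If $p\ge n^{1/3}$, then for every $g\ge2$,

$$\rho(g)\le(np^2)^{-1/5}\le(np)^{-1/4}\le r_1.\tag{7.9}$$

We may therefore assume $p<n^{1/3}$. From now on $s\in[-1,1]$ denotes time measured from $t$.

Let $g\ge2$, $\varepsilon\ge1/n$ and $w=\kappa\varepsilon^{2/g}\le1$, where $\kappa$ is a large constant. Note that $\zeta=\varepsilon/w\le1/\kappa$. Consider two models for which the matrices $\Sigma_j=B_jS_jB_j^\top$ satisfy

$$\|\Sigma_1(s)-\Sigma_0(s)\|\le C\varepsilon^2\,(1\wedge w/|s|).\tag{7.10}$$

Let $\Gamma_j\succeq I$ be the covariance matrix of the whole sample under model $j$. It is block tridiagonal. Since $B_j$ is Lipschitz, its blocks are

$$\operatorname{Var}x_i=I+p\{\Sigma_j(t_i-t)+\Sigma_j(t_{i-1}-t)\}+O(p/n),\qquad \operatorname{Cov}(x_{i+1},x_i)=p\Sigma_j(t_i-t)+O(p/n).$$

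The remainders have bounded rank. With $\Delta=\Gamma_1-\Gamma_0$, the sum of the two Kullback–Leibler divergences is $\frac12\operatorname{tr}(\Delta\Gamma_0^{-1}\Delta\Gamma_1^{-1})\le\frac12\|\Delta\|_F^2$. By (7.10), each divergence is at most

$$Cp^2\{\varepsilon^4(nw+1)+n^{-1}\}\le C\,(np^2\varepsilon^{4+2/g}+1).\tag{7.11}$$

For $\varepsilon=\rho(g)$ this is bounded. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). So if the right side of (7.8) is at least $c\varepsilon$, the minimax risk is at least $c\rho(g)$.

It remains to construct such pairs. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals one outside $(-1,1)$. We describe only the weak factors. The others are independent of them, are stationary, and load on separate coordinates with constant unit loadings.

**Step 3: two weak factors.** Take $g=\beta+1$ and $S_0=S_1=I$. Identify $a+\mathrm ib\in\mathbb C$ with the matrix $\begin{pmatrix}a&-b\\b&a\end{pmatrix}$. A vector in $\mathbb C^2$ is then a real $4\times2$ matrix, and conjugate transposition becomes transposition. Define

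$$B_0(s)=\binom s\varepsilon,\qquad B_1(s)=R(s)\binom{s+\mathrm i\varepsilon}{\varepsilon+\mathrm i\varepsilon^2\chi(s/w)/s},$$

where

$$R(s)=1+\chi(s/w)\{(1+\varepsilon^2/s^2)^{-1/2}-1\}.$$

*Smoothness.* Write $(1+y^2)^{-1/2}=1+y^2\Psi(y)$, with $\Psi$ analytic near zero. With $u=s/w$, we have $R=1+\zeta^2k(u)$ for $k(u)=\chi(u)u^{-2}\Psi(\zeta/u)$. Therefore

$$B_1(s)=\binom{s+\mathrm i\varepsilon}{\varepsilon}+\frac{\varepsilon^2}w\binom{(u+\mathrm i\zeta)k(u)}{\zeta k(u)+\mathrm iR\chi(u)/u}.\tag{7.12}$$

The last vector and each of its $u$-derivatives are bounded on $\mathbb R$, uniformly in $\zeta\le1/\kappa$. So the second term has $\beta$-Hölder norm at most $C\varepsilon^2w^{-1-\beta}=C\kappa^{-1-\beta}\le1$. Both models lie in $\mathcal M_2(t)$.

*Closeness.* For $|s|\ge w$,

$$B_1(s)=\frac{1+\mathrm i\varepsilon/s}{|1+\mathrm i\varepsilon/s|}\,B_0(s).$$

The multiplier has modulus one, so $\Sigma_1(s)=\Sigma_0(s)$ exactly. For $|s|\le w$, the second term of (7.12) contributes $O(w\cdot\varepsilon^2/w)=O(\varepsilon^2)$ to $\Sigma_1$. The outer product of the first term differs from $\Sigma_0$ by $O(\varepsilon^2)$, because $|s+\mathrm i\varepsilon|^2=s^2+\varepsilon^2$. This proves (7.10).

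*Separation.* At $s=0$ the loadings are $\varepsilon(0,1)^\top$ and $\varepsilon(\mathrm i,1)^\top$. Their concatenation is $\varepsilon$ times a fixed invertible real $4\times4$ matrix. So the right side of (7.8) is at least $c\varepsilon$, and $R_q\ge c\rho(\beta+1)$ for $q\ge2$.

**Step 4: three weak factors.** Take $g=\alpha+2$ and

$$E_0=\begin{pmatrix}0&0&0\\1&0&0\\0&1&0\end{pmatrix},\qquad K=\begin{pmatrix}0&-1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad E_1=E_0+K.$$

We will use $K+K^\top=0$ and $\iota_3^\top K=0$. Define the affine $4\times3$ loadings

$$B_j(s)=\binom{sI_3+\varepsilon E_j}{\varepsilon\iota_3^\top},\qquad j=0,1.$$

For small $y$ let

$$T(y)=(I+yE_1)^{-1}(I+yE_0)=I-yK+O(y^2).$$

Since $K$ is skew-symmetric, $T(y)T(y)^\top=I+y^2\Psi_1(y)$ with $\Psi_1$ analytic near zero. Take $S_0=I$ and

$$S_1(s)=I+\chi(s/w)\{T(\varepsilon/s)T(\varepsilon/s)^\top-I\}=I+\zeta^2\chi(u)u^{-2}\Psi_1(\zeta/u).$$

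*Smoothness.* The $\alpha$-Hölder norm of $S_1-I$ is at most $C\varepsilon^2w^{-2-\alpha}=C\kappa^{-2-\alpha}\le1/2$. Both models lie in $\mathcal M_3(t)$.

*Closeness.* For $|s|\ge w$, the first three rows of $B_1T(\varepsilon/s)$ equal those of $B_0$. Since $\iota_3^\top K=0$, the last row differs by

$$\varepsilon\iota_3^\top\{T(\varepsilon/s)-I\}=O(\varepsilon^3/s^2).$$

Hence $\Sigma_1-\Sigma_0=O(\varepsilon^3/|s|)$. For $|s|\le w$, the only term of order $\varepsilon s$ in $B_1B_1^\top-B_0B_0^\top$ is $\varepsilon s(K+K^\top)=0$, so this difference is $O(\varepsilon^2)$. Also $B_1(S_1-I)B_1^\top=O(w^2\zeta^2)=O(\varepsilon^2)$. This proves (7.10).

*Separation.* We have $B_0(0)=\varepsilon(\iota_2,\iota_3,\iota_4)$ and $B_1(0)=\varepsilon(2\iota_2,\ \iota_3-\iota_1,\ \iota_4)$. Together these columns span $\mathbb R^4$. So the right side of (7.8) is at least $c\varepsilon$, and $R_q\ge c\rho(\alpha+2)$ for $q\ge3$. ∎

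### 7.5 Proofs of Corollary 5.1 and Theorem 6.1(ii)

*Proof of Corollary 5.1.* The rates follow from Theorems 5.1–5.3, from (7.9), and from the identity $r_3=r_2$ when $\alpha\ge\beta-1$. For projectors of equal rank,

$$\|P-P_t\|=\|(I-P)P_t\|\le\ell_t(P)/\sigma_d(B(t)).$$

This gives the upper bound. For the lower bound, use the family in Section 7.4 that has $\varepsilon\ge cr$. All its members satisfy $\sigma_d(B(t))\ge\varepsilon$, and their projectors $P_t$ are at least $1/\sqrt2$ apart. The same testing bounds apply. ∎

*Proof of Theorem 6.1(ii).* For fixed $p$ we have $\tilde r\asymp\{(\log n)/n\}^{\gamma/(4\gamma+2)}$, because $\gamma\le2\beta$. Use the pair of Step 3 if $\gamma=\beta+1$, and that of Step 4 otherwise, with

$$\varepsilon=\{c_0(\log n)/(np^2)\}^{\gamma/(4\gamma+2)}.$$

Model 0 has affine loadings and stationary factors, so it belongs to both classes. By (7.8), the two losses sum to at least $2c_1\varepsilon$ for some $c_1>0$.

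Let $\mathcal E$ be the event that the estimator has $\ell^{(0)}_t\ge c_1\varepsilon$. Markov's inequality gives $\mathbb P_0(\mathcal E)\le n^{-a}$ for large $n$, where $a>0$ depends only on $\gamma$ and $\gamma'$. The data processing inequality and (7.11) give

$$\mathbb P_1(\mathcal E)\,a\log n\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2\le Cc_0\log n+C.$$

For small $c_0$ and large $n$, it follows that $\mathbb P_1(\mathcal E)\le1/2$. Outside $\mathcal E$ we have $\ell^{(1)}_t\ge c_1\varepsilon$. The risk under model 1 is therefore at least $c_1\varepsilon/2$. ∎

## References

Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. *Electronic Journal of Statistics* 14.

Bienstock, D., Jeong, M., Shukla, A. and Yun, S.-Y. (2022). Robust streaming PCA. *NeurIPS*; arXiv:1902.03223.

Breitung, J. and Eickmeier, S. (2011). Testing for structural breaks in dynamic factor models. *Journal of Econometrics* 163.

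Cai, T. T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields* 161.

Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika* 98.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.

Lippi, M. and Reichlin, L. (1994). VAR analysis, nonfundamental representations, Blaschke matrices. *Journal of Econometrics* 63.

Motta, G., Hafner, C. M. and von Sachs, R. (2011). Locally stationary factor models: identification and nonparametric estimation. *Econometric Theory* 27.

Reiß, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics* 48.

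Reiß, M. and Winkelmann, L. (2023). Inference on the maximal rank of time-varying covariance matrices using high-frequency data. *Annals of Statistics* 51, 791–815.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Steck, J. (2026). Testing the rank of the spot covariance matrix of a multidimensional Itô semi-martingale. arXiv:2607.15945.

Su, L. and Wang, X. (2017). On time-varying factor models: estimation and testing. *Journal of Econometrics* 198.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, W. and Zhou, Z. (2020). Adaptive estimation for locally stationary factor models and a test for static factor loadings. arXiv:2012.14708. Section and theorem numbers refer to the revised version with this title.
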